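\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[sf,bf,small,center]{titlesec}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Id}{\bm{I}}

\title{\textsf{Nonnormal amplification in random triangular networks,\\
one frequency at a time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear neuronal network can amplify noise through the feedforward couplings
in the Schur form of its connectivity matrix. Hennequin, Vogels and Gerstner
modelled these couplings as independent zero-mean random variables, and
expressed the mean amplification of a large network as a power series whose
coefficients obey a recursion with Catalan numbers. We give a short, complete
proof of their result. At a fixed frequency, the mean power of successive units
is a geometric sequence. Integrating over frequency gives the mean variances
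exactly at every network size, and sums the series in Bessel functions. Only
second moments are needed. Their formula for balanced excitatory--inhibitory
networks follows under the Schur statistics that they assumed. For Gaussian
synaptic weights and a specified real Schur form, we prove that formula without
this assumption. For sparse weights the assumption remains, as in their work.
\end{abstract}

\section{Introduction}

Even without a stimulus, cortical activity favours some spatial patterns over
others \cite{Kenet}. One explanation is that the circuit passes noise from one
pattern to the next and enlarges it along the way
\cite{Murphy,Ganguli,Goldman}. Hennequin, Vogels and Gerstner \cite{HVG} asked
how strong this effect is when the wiring is random.

Their model consists of $N$ linear units driven by independent white noise,
\begin{equation}\label{model}
 d\bm x=\frac{dt}{\tau}(\bm W-\Id)\,\bm x+\sigma_\xi\,d\bm\xi .
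\end{equation}
We choose the units of time and activity so that $\tau=1$ and $\sigma_\xi^2=2$.
An isolated unit then has variance one. If $\sigma_{ii}$ is the stationary
variance of unit $i$, the amplification is
\begin{equation}\label{defA}
 A(\bm W)=\frac1N\sum_{i=1}^N\sigma_{ii}-1 .
\end{equation}
Its purely nonnormal part is defined as $A(\bm T)$, where $\bm T$ is the
strictly triangular part of a Schur form of $\bm W$. The main result of
\cite{HVG} (Eqs.~13--17 there) is the large-$N$ limit of the ensemble mean
$\av{A(\bm T)}$ when the entries of $\bm T$ are independent and centred.

The derivation in \cite{HVG} substitutes the Lyapunov equation for the
covariance matrix into itself. Each substitution brings in new covariances
between different units. The calculation is written out to second order in the
variance of the couplings. The count that gives the higher orders is stated
without details, and the limit is found from differential equations of
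increasing order by assuming a convergent power series. Two general tools also
bear on the problem, and both are combinatorial. Dykema and Haagerup \cite{DH}
obtain the limiting moments of Gaussian triangular matrices from noncrossing
pairings and orderings of trees. The trek rule \cite{Hansen} writes the
covariances of a fixed network as sums over pairs of paths.

Here we avoid the expansion altogether. The proof has three steps: Plancherel's
identity, one row of the equation that defines the resolvent, and a geometric
sequence. It uses no covariances between different units, counts nothing, and
discards no terms. Its ingredients are not new. The frequency representation of
the variance is standard, and has been used for random networks in
\cite{Ahmadian,Hu}. Averaging a triangular recursion one step at a time is the
device by which Mehlig and Chalker computed eigenvector overlaps of Gaussian
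matrices \cite[Sec.~III\,B]{MC}. Our observation is that the two together solve
the problem of \cite{HVG} exactly at finite $N$.

Sections~\ref{sec:tri} and \ref{sec:bal} state the result of \cite{HVG}, and
Appendices~\ref{app:tri} and \ref{app:dc} contain its whole proof.
Appendices~\ref{app:gauss} and \ref{app:profile} prove two extensions, on which
that proof does not depend.

\section{Schur representation and statistics of the couplings}
\label{sec:schur}

The balanced networks of \cite{HVG} have $N/2$ excitatory and $N/2$ inhibitory
neurons. Each synapse is present independently with probability $p\in(0,1)$,
and has weight $\pm w_0/\sqrt N$ according to the type of the presynaptic
neuron. Each row is then centred, so that the uniform vector
$\bm v=(1,\dots,1)^\top/\sqrt N$ satisfies $\bm W\bm v=0$. The strength of the
connectivity is measured by $R=w_0\sqrt{p(1-p)}>0$.

In a Schur basis that ends with $\bm v$, the matrix $\bm W$ becomes
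$\bm\Lambda+\bm T$. The (block-)diagonal part $\bm\Lambda$ carries the
eigenvalues, and $\bm T=\{t_{ij}\}$ is strictly lower-triangular. On the basis
of simulations and a heuristic calculation, \cite{HVG} takes the $t_{ij}$ with
$j<i$ to be independent and centred, with
\begin{equation}\label{stats}
 \av{|t_{ij}|^2}=\frac{R^2}{N}\quad(i<N),\qquad
 \av{|t_{Nj}|^2}=\zeta_0^2\equiv\frac{R^2p}{1-p}.
\end{equation}

We need less than independence. The couplings may be real or complex, and we
ask only that, for some fixed finite numbers $s_{ij}\ge0$,
\begin{equation}\label{hyp}
 \av{\,t_{ij}\,t_{ik}^{*}\;\big|\;\text{rows }1,\dots,i-1\text{ of }\bm T\,}
 =s_{ij}\,\delta_{jk}\qquad(j,k<i).
\end{equation}
Independent centred couplings with variances $s_{ij}$ satisfy Eq.~\ref{hyp},
whatever their distributions.

\section{Amplification in triangular networks}
\label{sec:tri}

Let $c=\cos^2\theta$, and let a bar denote the average over $\theta$:
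\[
 \overline{F}=\frac1\pi\int_{-\pi/2}^{\pi/2}F(\theta)\,d\theta .
\]
The angle labels the frequency $\omega=\tan\theta$. Let $h_i$ be the mean power
of unit $i$ at that frequency, divided by the power of an isolated unit.
Appendix~\ref{app:tri} shows that every strictly lower-triangular network
obeying Eq.~\ref{hyp} satisfies
\begin{equation}\label{key}
 \boxed{\quad\av{\sigma_{ii}}=\overline{h_i},\qquad
 h_i=1+c\sum_{j<i}s_{ij}\,h_j .\quad}
\end{equation}

Now take the homogeneous case $s_{ij}=\alpha^2/N$, with any fixed
$\alpha\ge0$. The sequence $h_i$ is then geometric, and for all $1\le i\le N$
\begin{equation}\label{finite}
 \av{\sigma_{ii}}=\frac1\pi\int_{-\pi/2}^{\pi/2}
 \Big(1+\frac{\alpha^2}{N}\cos^2\theta\Big)^{i-1}d\theta .
\end{equation}
It follows that $\av{\sigma_{ii}}=g(i/N)+O(1/N)$ uniformly in $i$, with the
variance profile
\begin{equation}\label{g}
 g(x)=\overline{e^{\alpha^2xc}}=\sum_{k\ge0}\beta_kx^k,\qquad
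 \beta_k=\frac1{k!}\binom{2k}{k}\Big(\frac{\alpha^2}{4}\Big)^k .
\end{equation}
The series converges for every $x$, and the mean amplification has the limit
\begin{equation}\label{A0}
 \lim_{N\to\infty}\av{A(\bm T)}=A_0(\alpha^2)
 \equiv\int_0^1g(x)\,dx-1=\sum_{k\ge0}\frac{\beta_k}{k+1}-1 .
\end{equation}
These $\beta_k$ are the coefficients that \cite{HVG} defines by $\beta_0=1$ and
\begin{equation}\label{rec}
 \beta_k=\frac{\alpha^2}{2\cdot k!}\sum_{\ell=0}^{k-1}
 \frac{(2\ell)!\,(k-\ell-1)!}{\ell!\,(\ell+1)!}
 \Big(\frac{\alpha^2}{4}\Big)^{\ell}\beta_{k-\ell-1}.
\end{equation}
Equations~\ref{g}--\ref{rec} therefore contain Eqs.~13--15 of that paper. In
terms of modified Bessel functions, the two series sum to
\begin{equation}\label{bessel}
 g(x)=e^{\alpha^2x/2}I_0\Big(\frac{\alpha^2x}{2}\Big),\qquad
 A_0(\alpha^2)=e^{\alpha^2/2}
 \Big[I_0\Big(\frac{\alpha^2}{2}\Big)-I_1\Big(\frac{\alpha^2}{2}\Big)\Big]-1 .
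\end{equation}

\section{Amplification in balanced networks}
\label{sec:bal}

Suppose that $\bm T$ satisfies Eq.~\ref{hyp} with the variances of
Eq.~\ref{stats}. The first $N-1$ units form a homogeneous network with
$\alpha=R$. The last unit, which is the uniform mode, requires one more use of
Eq.~\ref{key}. With $g$ taken at $\alpha=R$, Appendix~\ref{app:dc} gives
\begin{align}
 \lim_{N\to\infty}\frac{\av{\sigma_{NN}}}{N}
   &=\frac{p}{1-p}\,[g(1)-1],\label{dc}\\
 \lim_{N\to\infty}\av{A(\bm T)}
   &=A_0(R^2)+\frac{p}{1-p}\,[g(1)-1].\label{total}
\end{align}
These are Eqs.~16 and 17 of \cite{HVG}. They hold for all $R>0$ and $0<p<1$.
At $R=1$, for example, the limit in Eq.~\ref{total} is approximately
$0.328+0.753\,p/(1-p)$.

The assumption on $\bm T$ can be dropped if the synapses are Gaussian, as in
\cite{Rajan}. Before the rows are centred, replace each sparse weight by an
independent real Gaussian weight with the same mean and variance. Take the real
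Schur form that lists the complex-conjugate pairs of eigenvalues first, then
the real eigenvalues, each group sorted by real part, and the mode $\bm v$
last. Let $\bm T$ be the part below the diagonal blocks.
Appendix~\ref{app:gauss} proves Eqs.~\ref{dc} and \ref{total} for this $\bm T$.

\section{Couplings whose variance depends on the row}
\label{sec:profile}

When excitatory neurons outnumber inhibitory ones, the simulations in
\cite{HVG} show that the variance of $t_{ij}$ grows with $i$. The authors did
not extend their expansion to this case, but Eq.~\ref{key} covers it. Assume
Eq.~\ref{hyp} with $s_{ij}=a(i/N)/N$ for $i<N$ and $s_{Nj}=\zeta_0^2$, where
$a\ge0$ is continuous on $[0,1]$. Then (Appendix~\ref{app:profile})
\begin{equation}\label{profile}
 \lim_{N\to\infty}\av{A(\bm T)}
 =\int_0^1\Psi\Big(\int_y^1a(x)\,dx\Big)\,dy-1,\qquad
 \Psi(u)=\overline{(1+\zeta_0^2c)\,e^{uc}} .
\end{equation}
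If $a$ is nondecreasing, this limit is at most the one for the constant profile
$a_0=2\int_0^1x\,a(x)\,dx$, which has the same average variance per coupling.
This agrees with the numerical finding of \cite{HVG} that the homogeneous
formula overestimates amplification in such networks.

\section{Discussion}

The equal-time variances do not obey a first-order recursion, because each unit
filters its input. What a unit passes on depends on the spectrum of its
activity as well as on its variance. At a single frequency the filter is the
number $c$, and the recursion closes. The Catalan recursion of \cite{HVG} turns
out to describe the moments of $c=\cos^2\theta$. It plays no part in finding
the answer, and we verify it only to match the two statements.

We have not proved that the Schur triangle of the sparse matrix $\bm W$ has the
statistics of Section~\ref{sec:schur}, or that it has any particular profile
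$a$ when the populations are unequal. For sparse networks these are modelling
assumptions, here as in \cite{HVG}. Given the Gaussian case, what remains for
Eq.~\ref{total} is a question of universality: whether, for a fixed ordering of
the eigenvalues, the limit depends on the synaptic weights only through their
means and variances.

\appendix

\section{Variance profile of a triangular network}
\label{app:tri}

\paragraph{Proof of Eq.~\ref{key}.}
Since $\bm T$ is nilpotent, the impulse response $e^{t(\bm T-\Id)}$, $t\ge0$,
decays exponentially. Its Fourier transform is $\bm G=(z\Id-\bm T)^{-1}$, where
$z=1+\mathrm i\omega$. Write $\bm e_i$ and $\bm G_i$ for the $i$th rows of
$\Id$ and $\bm G$. The stationary activity is the impulse response convolved
with the noise, so Plancherel's identity gives
\begin{equation}\label{planch}
 \sigma_{ii}=2\int_0^\infty\big\|\bm e_i\,e^{t(\bm T-\Id)}\big\|^2dt
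 =\frac1\pi\int_{-\infty}^{\infty}\|\bm G_i\|^2\,d\omega .
\end{equation}
Row $i$ of the equation $(z\Id-\bm T)\bm G=\Id$ reads
\begin{equation}\label{row}
 z\,\bm G_i=\bm e_i+\sum_{j<i}t_{ij}\,\bm G_j .
\end{equation}
By induction, $\bm G_j$ vanishes beyond coordinate $j$ and depends only on rows
$1,\dots,j$ of $\bm T$. Take the squared norm of Eq.~\ref{row}. The first
property makes $\bm e_i$ orthogonal to the sum. The second lets us apply
Eq.~\ref{hyp} with the $\bm G_j$ held fixed, which removes the cross terms
inside the sum. Hence
\begin{equation}\label{pyth}
 |z|^2\av{\|\bm G_i\|^2}=1+\sum_{j<i}s_{ij}\av{\|\bm G_j\|^2}.
\end{equation}
The left-hand side is $h_i$. Put $\omega=\tan\theta$, so that $|z|^{-2}=c$ and
$d\omega=|z|^2d\theta$. Then Eq.~\ref{pyth} is the recursion in Eq.~\ref{key}.
Averaging Eq.~\ref{planch}, whose integrand is nonnegative, gives
$\av{\sigma_{ii}}=\overline{h_i}$.

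\paragraph{Proof of Eqs.~\ref{finite}--\ref{A0}.}
If every $s_{ij}$ equals $s=\alpha^2/N$, then $h_1=1$ and
$h_{i+1}-h_i=sc\,h_i$. Thus
\begin{equation}\label{geom}
 h_i=(1+sc)^{i-1},
\end{equation}
which proves Eq.~\ref{finite}. Since $\log(1+sc)=sc+O(N^{-2})$, we have
$h_i=e^{\alpha^2ci/N}+O(1/N)$ uniformly in $i\le N$ and $c\in[0,1]$. Averaging
over $\theta$ gives $\av{\sigma_{ii}}=g(i/N)+O(1/N)$. The series in
Eq.~\ref{g} comes from expanding the exponential and using Wallis' integral
$\overline{c^k}=4^{-k}\binom{2k}{k}$. The mean of Eq.~\ref{defA} is a Riemann
sum for $\int_0^1(g-1)$ up to $O(1/N)$, which proves Eq.~\ref{A0}.

\paragraph{Other forms of the answer.}
Write $\beta_k=b_k(\alpha^2/4)^k/k!$, and let
$C_\ell=(2\ell)!/[\ell!\,(\ell+1)!]$ be the Catalan numbers. Equation~\ref{rec}
holds as soon as
\[
 b_k=2\sum_{\ell=0}^{k-1}C_\ell\,b_{k-1-\ell}\qquad(k\ge1).
\]
For $b_k=\binom{2k}{k}$ this is the identity $B=1+2yCB$ between the generating
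functions $B(y)=(1-4y)^{-1/2}$ and $C(y)=(1-\sqrt{1-4y})/(2y)$.\footnote{Keeping
only the terms $\ell\le1$ in Eq.~\ref{rec} can only lower the coefficients. The
resulting series solves $\phi''=\alpha^2\phi'/2+\alpha^4\phi/8$ with
$\phi(0)=1$ and $\phi'(0)=\alpha^2/2$. This is the lower bound on $g$ in Eq.~12
of \cite{HVG}.}
Equation~\ref{bessel} follows from $c=(1+\cos2\theta)/2$, from
$I_0(y)=\overline{e^{y\cos2\theta}}$, and from the fact that
$ye^y[I_0(y)-I_1(y)]$ has derivative $e^yI_0(y)$.

\section{Variance of the uniform mode}
\label{app:dc}

Let $s=R^2/N$. Equation~\ref{geom} holds for $i<N$, so Eq.~\ref{key} gives
\begin{equation}\label{hN}
 h_N=1+\zeta_0^2\,c\sum_{j<N}(1+sc)^{j-1}
 =1+\frac{Np}{1-p}\Big[(1+sc)^{N-1}-1\Big].
\end{equation}
Dividing by $N$, averaging over $\theta$ and letting $N\to\infty$ proves
Eq.~\ref{dc}. By Appendix~\ref{app:tri}, the other units give
$N^{-1}\sum_{i<N}\av{\sigma_{ii}}-1\to A_0(R^2)$. The sum of the two limits is
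Eq.~\ref{total}.

\section{Balanced networks with Gaussian weights}
\label{app:gauss}

This appendix uses one published fact, which is part of Edelman's joint density
for the real Schur decomposition \cite{Edelman}. Let $\bm Y$ be a square matrix
of independent real $\mathcal N(0,s)$ entries. Write
$\bm Y=\bm O(\bm D+\bm K)\bm O^\top$, where $\bm O$ is orthogonal, $\bm D$ is
block-diagonal with $2\times2$ and $1\times1$ blocks ordered as in
Section~\ref{sec:bal}, and $\bm K$ is supported below these blocks. Then, given
the block sizes, the entries of $\bm K$ below the blocks are independent
$\mathcal N(0,s)$. (Edelman's upper-triangular form is ours with the basis
reversed.) Grela \cite{Grela} used this factorisation of the Gaussian measure
to study transients. An average over rotations like the one below appears in
Tarnowski's analysis of the full balanced matrix \cite{Tarnowski}.

Let $s=R^2/N$ and $\bm d=(1,\dots,1,-1,\dots,-1)^\top/\sqrt N$. Since
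$pw_0=\zeta_0$, the Gaussian network is
\[
 \bm W=\bm X(\Id-\bm v\bm v^\top)+\zeta_0\sqrt N\,\bm v\bm d^\top ,
\]
where $\bm X$ has independent $\mathcal N(0,s)$ entries. Let the columns of
$\bm Q$ be a fixed orthonormal basis of $\bm v^\perp$. Set
\[
 \bm Y=\bm Q^\top\bm W\bm Q=\bm Q^\top\bm X\bm Q,\qquad
 \bm r=\bm v^\top\bm W\bm Q
      =\bm v^\top\bm X\bm Q+\zeta_0\sqrt N\,\bm d^\top\bm Q .
\]
By rotation invariance of $\bm X$, the matrix $\bm Y$ has independent
$\mathcal N(0,s)$ entries and is independent of the row vector $\bm r$. Also
$\av{\|\bm r\|^2}=(N-1)s+N\zeta_0^2$. In the Schur basis $(\bm Q\bm O,\bm v)$,
\[
 \bm T=\begin{pmatrix}\bm K&0\\ \bm r\bm O&0\end{pmatrix}.
\]

Choose the orthonormal basis within each block of $\bm D$ uniformly at random.
This changes neither $A(\bm T)$, nor $\sigma_{NN}$, nor the law of $\bm K$. For
any fixed orthogonal $\bm H$, the matrices $\bm H\bm Y\bm H^\top$ and $\bm Y$
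have the same law, and hence so do $(\bm H\bm O,\bm D,\bm K)$ and
$(\bm O,\bm D,\bm K)$. Thus $\bm O$ is uniformly distributed and independent of
$(\bm D,\bm K)$. The last row $\bm r\bm O$ is therefore isotropic and
independent of $(\bm D,\bm K)$.

Given the block sizes, Eq.~\ref{hyp} now holds. In the last row,
$s_{Nj}=\av{\|\bm r\|^2}/(N-1)=\zeta_0^2+O(1/N)$. In the other rows $s_{ij}=s$,
except that $s_{i,i-1}=0$ when $i-1$ and $i$ share a block. To bound the effect
of these missing couplings, put $\varepsilon_i=(1+sc)^{i-1}-h_i$ for $i<N$.
Subtracting the two instances of Eq.~\ref{key} gives, by induction,
\[
 0\le\varepsilon_i\le se^{R^2}+s\sum_{j<i}\varepsilon_j,
 \qquad\text{so that}\qquad
 \varepsilon_i\le se^{R^2}(1+s)^{i-1}\le se^{2R^2}.
\]
Hence $h_1,\dots,h_{N-1}$ and $h_N/N$ differ from their values in
Appendix~\ref{app:dc} by $O(1/N)$, uniformly in $\theta$ and in the block
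sizes. Averaging over both proves Eqs.~\ref{dc} and \ref{total}.

\section{Row-dependent variances}
\label{app:profile}

Let $S_i=h_1+\dots+h_i$. By Eq.~\ref{key}, $S_i=1+[1+c\,a(i/N)/N]\,S_{i-1}$ for
$i<N$, with $S_0=0$. Therefore
\[
 S_{N-1}=\sum_{j=1}^{N-1}\;\prod_{k=j+1}^{N-1}
 \Big[1+\frac cN\,a\Big(\frac kN\Big)\Big],
 \qquad S_N=1+(1+\zeta_0^2c)\,S_{N-1}.
\]
Put $u(y)=\int_y^1a$. The logarithm of the product is $c\,u(j/N)+o(1)$,
uniformly in $j$ and $c$. Since $\av{A(\bm T)}=\overline{S_N}/N-1$, this proves
Eq.~\ref{profile}.

Now let $a$ be nondecreasing, and put $u_0(y)=a_0(1-y)$. The choice of $a_0$
gives $\int_0^1(u-u_0)=0$. The ratio $u(y)/(1-y)$ is the mean of $a$ over
$[y,1]$, so it is nondecreasing. Hence there is a point $y_0$ with $u\le u_0$
to its left and $u\ge u_0$ to its right. As $\Psi$ is convex and $u$ is
nonincreasing,
\[
 \Psi(u)-\Psi(u_0)\le\Psi'(u)\,(u-u_0)\le\Psi'\big(u(y_0)\big)\,(u-u_0)
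 \qquad\text{on }[0,1].
\]
The right-hand side integrates to zero, which proves the comparison stated in
Section~\ref{sec:profile}.

\end{document}
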